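\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\on}{onset}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Identifiability of Delayed Hawkes Processes\\ from Unpredictable Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang, Miao and Li that the intensity of a multivariate Hawkes process with {\it time lags}, along one realization, almost surely determines its parameters. If two different parameters produced the same intensity, the smallest lag at which their responses differ would give an exact formula for an arrival time in terms of earlier arrivals. Such a formula holds with probability zero. This one observation identifies the lags, the impacts and the decay rates together. It needs no continuity of the kernels, and it removes both extra assumptions that the original theorem makes for exponential kernels.
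\end{abstract}

\section{Introduction}

In many event streams, a cause acts only after a waiting period. \citet{yang2023} model this with a multivariate Hawkes process that has one {\it time lag} for each ordered pair of event types. A fitted lag can be interpreted only if no other lag gives the same intensity, and their main theorem (their Theorem~3) provides this {\it identifiability}. It assumes continuously distributed inter-arrival times, and kernels that are positive at the origin and strictly decreasing near it. It concludes that the intensity path almost surely determines the base rates and the lags. For exponential kernels it also recovers the impacts and decay rates, under two further assumptions. The decay rate must depend only on the receiving type, and certain intervals of the realization must contain delayed arrivals of a single type.

The original proof has a separate argument for each kind of parameter. For the lags, it describes the jump set of the intensity and applies the pigeonhole principle to infinitely many jumps. For the decay rates, it differentiates the intensity. For the impacts, it evaluates the intensity at both ends of a single-type interval and eliminates between the two linear equations, following \citet{bonnet2023}.

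In this paper, we replace these three arguments by one. Subtract two equal intensities, and pick the event type whose two responses begin to differ soonest. When an event of this type arrives, later events come too late to cancel the start of the discrepancy that it creates. The earlier events must cancel it, so they {\it predict} the arrival exactly. This is impossible when arrival times are continuously distributed.

We make two contributions: ({\it i}) a proof of the whole theorem that examines a single arrival and uses no jumps, pigeonhole argument, derivatives or linear system; ({\it ii}) weaker hypotheses, since monotonicity, the shared decay rate and the interval condition all become unnecessary. Appendix~\ref{app:related} discusses earlier work and the ideas we borrow.

\section{Preliminaries}

\paragraph{Event Sequences} Let $N_1,\dots,N_U$ count the events of the types in $[U]=\{1,\dots,U\}$. As usual, the process starts empty at time $0$, no two events are simultaneous, and bounded intervals contain finitely many events. We list all arrival times as $0<t_1<t_2<\cdots$, let $v_n$ be the type of the $n$-th event, and write
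$$H_n=\big((t_1,v_1),\dots,(t_n,v_n)\big).$$

\paragraph{Onset of a Function} For a locally integrable $f:\R\to\R$ that vanishes on $(-\infty,0)$, put
\begin{align}
\on(f)=\inf\Big\{x:\int_{-\infty}^{x}|f|>0\Big\},\qquad \inf\emptyset=\infty .
\label{eq:onset}
\end{align}
Thus $f$ vanishes almost everywhere (a.e.) on $(-\infty,x)$ exactly when $x\le\on(f)$.

\section{Model: Delayed Responses}

The model of \citet{yang2023} has base rates $\mu_u\ge0$, lags $\delta_{uv}\ge 0$ and kernels $g_{uv}:[0,\infty)\to[0,\infty)$, which are Borel and locally integrable. The {\it response} of type $u$ to an event of type $v$ is
$$h_{uv}(x)=g_{uv}(x-\delta_{uv})\quad\text{for }x>\delta_{uv},\qquad h_{uv}(x)=0\quad\text{otherwise}.$$
The conditional intensity of $N_u$ is
\begin{align}
\lambda_u(t;\theta)=\mu_u+\sum_{v=1}^U\int_0^{t-\delta_{uv}}g_{uv}(t-\delta_{uv}-s)\,dN_v(s)=\mu_u+\sum_{m\ge1}h_{uv_m}(t-t_m).
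\label{eq:model}
\end{align}
We exclude the upper endpoint of the integral. Including it changes only countably many values and affects nothing below. There are two parametrizations. With {\it fixed kernels}, the $g_{uv}$ are given and $\theta=(\mu,\delta)$. With {\it exponential kernels}, $g_{uv}(x)=a_{uv}e^{-\beta_{uv}x}$ and $\theta=(\mu,a,\beta,\delta)$, where all entries are nonnegative.

\section{Identifiability}

If every base rate is zero, there are no events and no inter-arrival times. So we assume $\mu\neq0$, while allowing individual $\mu_u$ to vanish. We first record two standard facts. \citet{yang2023} use the first implicitly, and the second is the precise form of their hypothesis on inter-arrival times. Neither has to be assumed, as we check at the end of Appendix~\ref{app:proof}.

\begin{proposition}[Arrivals]\label{prop:arrivals}
Suppose that $\mu\ne0$ and that no $g_{uv}$ vanishes a.e. Then:
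\begin{enumerate}
\item[(a)] almost surely, every type occurs infinitely often;
\item[(b)] $\PP\big(t_n=\psi(H_{n-1})\big)=0$ for every $n\geq1$ and every Borel function $\psi$ with values in $\R\cup\{\infty\}$.
\end{enumerate}
\end{proposition}

We can now state the theorem.

\begin{theorem}[Identifiability]\label{thm:main}
Let the events be generated by Eq.~(\ref{eq:model}) with parameter $\theta$, where $\mu\ne0$ and each $g_{uv}$ is positive on some interval $[0,\varepsilon)$. Let $\tilde\theta$ be any parameter. With probability one, the equality
\begin{align}
\lambda_u(t;\theta)=\lambda_u(t;\tilde\theta)\quad\text{for all $u\in[U]$ and a.e.\ $t>0$}
\label{eq:equal}
\end{align}
along the realization implies $\theta=\tilde\theta$. That is, $\mu=\tilde\mu$ and $\delta=\tilde\delta$, and for exponential kernels also $a=\tilde a$ and $\beta=\tilde\beta$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
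The base rates are visible before the first event. Any other difference between $\theta$ and $\tilde\theta$ makes some pair of responses $h_{uv},\tilde h_{uv}$ differ. For that $u$, choose $v$ to minimize $d=\on(h_{uv}-\tilde h_{uv})$. An event of type $v$ at time $t_n$ creates a discrepancy that starts at $t_n+d$, while later events create none before $t_{n+1}+d$. So $t_n+d$ must also be the onset of the discrepancy created by the first $n-1$ events. This makes $t_n$ a function of $H_{n-1}$, which Proposition~\ref{prop:arrivals}(b) forbids. Appendix~\ref{app:proof} gives the complete proof.\qed

\medskip
A nonnegative kernel that is positive at $0$ and strictly decreasing near $0$ is positive on some $[0,\varepsilon)$. Hence Theorem~\ref{thm:main} contains both parts of the theorem of \citet{yang2023}. It also covers a case that their statement allows but their proof does not treat. They equate the jumps of the intensity with the delayed arrival times, which presupposes that the kernels have no jumps on $(0,\infty)$.

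As in the original statement, $\tilde\theta$ is given and the conclusion holds with probability one. The same prediction formula also yields one null set for all $\tilde\theta$ at once (Appendix~\ref{app:uniform}).

\section{Limitation}

Like the original theorem, ours concerns exact equality of intensities for a process that starts with an empty history. It gives no error bound for estimates from a finite sample. Some positivity of the kernels is unavoidable, since the lag of a zero kernel has no effect on the intensity.

\section{Conclusion}

We reduced the identifiability of delayed Hawkes processes to the fact that an arrival time cannot be computed from earlier arrivals. The argument compares whole response functions, so the lags, impacts and decay rates need no separate treatment.

\newpage
\appendix

\section*{Appendix Overview}

\begin{itemize}
\item Appendix~\ref{app:related} compares our argument with {\it earlier work}.
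\item Appendix~\ref{app:proof} contains the {\it complete proof} of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:uniform} is a {\it supplement} that lets $\tilde\theta$ depend on the realization. Theorem~\ref{thm:main} does not rely on it.
\end{itemize}

\section{Related Work}
\label{app:related}

\paragraph{Time Lags and Jumps of the Intensity} Hawkes models with latency are also studied by \citet{carreira2021} and \citet{potiron2025}. The theorem considered here is due to \citet{yang2023}, and we keep their argument for the base rates. \citet[Proposition~S6.1]{davis2026} identify truncated exponential kernels by matching the jumps of the intensity when an event enters or leaves the memory window. {\it Arguments through jumps need control of the discontinuities of the kernels, whereas the onset is defined for every kernel.}

\paragraph{Identifiability Along a Realization} For models without lags, \citet[Theorem~3.1]{bonnet2023} separate the types by means of single-type intervals. \citet[Theorem~3.5]{davis2024} and \citet[Proposition~2.2]{bonnet2024} move forward through the events and identify new parameters just after a new type appears. These last two proofs are the closest to ours in spirit. {\it They use that a response begins at the event itself, whereas unknown lags can change the order in which responses appear.}

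\paragraph{Identifiability from the Law} \citet[Lemma~2]{guo2018} use the variance of the difference of two stationary intensities. \citet[Proposition~2.3]{sulem2021} treat nonlinear models, and \citet[Proposition~1]{miscouridou2026} condition on histories with no event or one event. {\it Results of this kind separate two intensities with positive probability, while Theorem~\ref{thm:main} must separate them on almost every realization.}

\paragraph{Classical Ingredients} Tracking the left end of a support is familiar from the convolution theorem of \citet{titchmarsh1926}, although we do not use that theorem. Proposition~\ref{prop:arrivals}(b) is an elementary form of the total inaccessibility of the arrivals of a process with an intensity; see \citet{bremaud1981} for the general theory. {\it Our contribution is to connect the two through Eq.~(\ref{eq:predict}) below, which we have not seen elsewhere.}

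\section{Detailed Proof of Identifiability (Theorem~\ref{thm:main})}
\label{app:proof}

Let $\tilde\theta\ne\theta$, and consider a realization that satisfies Eq.~(\ref{eq:equal}) and in which every type occurs infinitely often. By Proposition~\ref{prop:arrivals}(a), it suffices to show that such realizations form a null set.

\paragraph{({\it i})} \underline{Some response differs:}

On $(0,t_1)$ the intensities equal their base rates, so $\mu=\tilde\mu$. The other parameters are determined by the responses, even if these are known only a.e. Indeed, $\delta_{uv}=\on(h_{uv})$ because $g_{uv}$ is positive near $0$, and a nonzero function $ae^{-\beta x}$ determines $a$ and $\beta$. Since $\tilde\theta\ne\theta$, we can therefore fix $u$ such that the functions
$$f_w=h_{uw}-\tilde h_{uw},\qquad w\in[U],$$
do not all vanish a.e. Choose $v$ with
$$d:=\on(f_v)=\min_{w\in[U]}\on(f_w)<\infty .$$
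The choices of $u$, $v$ and $d$ depend only on $\theta$ and $\tilde\theta$.

\paragraph{({\it ii})} \underline{The past predicts an arrival:}

Subtracting the two intensities of type $u$ gives $\sum_{m}f_{v_m}(t-t_m)=0$ for a.e.\ $t\in\R$. Take any $n$ with $v_n=v$. Since $d$ is minimal, the terms with $m>n$ vanish for a.e.\ $t<t_{n+1}+d$. Hence
\begin{align}
\varphi_n(t):=\sum_{m<n}f_{v_m}(t-t_m)=-f_v(t-t_n)\qquad\text{for a.e.\ }t<t_{n+1}+d,
\label{eq:cancel}
\end{align}
where the sum defines $\varphi_n$ on all of $\R$. The right side has onset $t_n+d$, which is strictly less than $t_{n+1}+d$. So $\varphi_n$ has the same onset, that is,
\begin{align}
t_n=\on(\varphi_n)-d .
\label{eq:predict}
\end{align}

\paragraph{({\it iii})} \underline{Prediction has probability zero:}

The right side of Eq.~(\ref{eq:predict}) is a function of $H_{n-1}$. It is Borel by Tonelli's theorem, since $\on(\varphi_n)<x$ exactly when $\int_{-\infty}^x|\varphi_n|>0$. By Proposition~\ref{prop:arrivals}(b), Eq.~(\ref{eq:predict}) has probability zero for each $n$. A union over $n$ finishes the proof.\qed

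\paragraph{The Standard Facts (Proposition~\ref{prop:arrivals})}
(a) Let $\sigma$ be the time of the $k$-th event of type $v$, with $\sigma=\infty$ if there is none. The defining property of an intensity gives $\EE\int_0^\sigma\lambda_v\,dt=\EE N_v(\sigma)\le k$. As $k$ is arbitrary, almost surely $\int_0^\infty\lambda_v\,dt=\infty$ forces infinitely many events of type $v$. This integral diverges for a type $w$ with $\mu_w>0$. It then diverges for every $v$, because each event of type $w$ contributes $\int_0^\infty g_{vw}>0$ to it.

(b) Given $H_{n-1}$, and with $t_0=0$, the survival function of $t_n$ is $\exp\big(-\int_{t_{n-1}}^t\sum_u\lambda_u\big)$ for $t\geq t_{n-1}$, where the intensities are computed from $H_{n-1}$ \citep[Sections~7.2--7.3]{daley2003}. It is continuous in $t$, so the conditional law of $t_n$ gives no mass to the point $\psi(H_{n-1})$.\qed

\section{One Null Set for All Parameters}
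\label{app:uniform}

\begin{proposition}[Uniformity]
In Theorem~\ref{thm:main}, the exceptional null set can be chosen independently of $\tilde\theta$.
\end{proposition}

Steps ({\it i}) and ({\it ii}) of Appendix~\ref{app:proof} are deterministic. So if any $\tilde\theta\ne\theta$ satisfies Eq.~(\ref{eq:equal}) along the realization, then Eqs.~(\ref{eq:cancel}) and~(\ref{eq:predict}) hold at each of the infinitely many events of the corresponding type $v$. It remains to remove $\tilde\theta$ from the prediction.

\paragraph{({\it i})} \underline{Exponential kernels, or fixed continuous kernels:}

This is the setting of the original proof, and we borrow its idea of a repeated gap. Let $v_n=v$ and $s=t_n+d$. We claim that $s$ equals $t_m+\delta_{uv_m}$ or $t_m+\tilde\delta_{uv_m}$ for some $m<n$. Suppose not, and recall that $\on(\varphi_n)=s$. For exponential kernels, $\varphi_n$ is then analytic near $s$. It vanishes just to the left of $s$, hence near $s$, a contradiction. For fixed continuous kernels, $\varphi_n$ is continuous near $s$, so $\varphi_n(t)\to0$ as $t\downarrow s$. But here $d$ is the smaller of the distinct lags $\delta_{uv},\tilde\delta_{uv}$, so $|f_v(t-t_n)|\to g_{uv}(0)>0$, contradicting Eq.~(\ref{eq:cancel}).

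Thus $t_n-t_m$ is one of the at most $2U$ numbers $\delta_{uw}-d$, $\tilde\delta_{uw}-d$. Two events $n'<n$ of type $v$ give the same number, so
$$t_n=t_m+t_{n'}-t_{m'}\qquad\text{with } m,\,n',\,m'<n.$$
These countably many relations do not involve $\tilde\theta$, and each has probability zero by Proposition~\ref{prop:arrivals}(b).

\paragraph{({\it ii})} \underline{Fixed kernels with arbitrary discontinuities:}

Let $s_w$ be the first arrival of type $w$. For $x\in[0,\infty)^U$, let $\lambda^x_u$ be the intensity with base rate $\mu_u$ and lags $x$. For $n\ge2$, put
$$S_{u,n}=\big\{x:\ s_w+x_w<t_{n-1}\text{ for all }w,\ \text{ and }\lambda_u^x=\lambda_u(\cdot\,;\theta)\text{ a.e.\ on }(0,t_{n-1})\big\}.$$
Membership is a Borel condition on $(H_{n-1},x)$.

The set $S_{u,n}$ is countable. To see this, take $x\ne y$ in it and let $D=\{w:x_w\ne y_w\}$. Cancel the base rate and the types outside $D$ from $\lambda_u^x=\lambda_u^y$. The remaining terms are nonnegative, and comparing onsets gives $\min_{w\in D}(s_w+x_w)=\min_{w\in D}(s_w+y_w)$. So for some $w,z\in D$,
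$$0\ne y_w-x_w=(s_z+x_z)-(s_w+x_w).$$
For a given $x$, the right side has finitely many possible values. Hence each point of $S_{u,n}$ is isolated, which proves countability.

The Lusin--Novikov theorem \citep[Theorem~18.10]{kechris1995} states that, for standard Borel spaces $X$ and $Y$, a Borel subset of $X\times Y$ with countable sections over $X$ is a countable union of graphs of Borel partial functions. So $S_{u,n}$ is listed by Borel functions $x^1(H_{n-1}),x^2(H_{n-1}),\dots$. The lag vector $(\tilde\delta_{uw})_w$ lies in $S_{u,n}$ for all large $n$, and thus equals $x^j(H_{n-1})$ for some $j$ and some $n$ with $v_n=v$. The right side of Eq.~(\ref{eq:predict}) is jointly Borel in $H_{n-1}$ and this lag vector. Substituting $x^j(H_{n-1})$ turns it into a Borel function of $H_{n-1}$ that does not involve $\tilde\theta$. Proposition~\ref{prop:arrivals}(b) and a union over $u$, $n$ and $j$ complete the proof.\qed

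\end{document}
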